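# ON THE ATTAINABLE RATE OF CONVERGENCE TO NONISOLATED SOLUTIONS UNDER A CENTER-HÖLDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Aubin continuity and a center-Hölder condition of exponent $\lambda_0$ at a solution, a generalized equation has a Newton sequence of order $1+\lambda_0$. We show that when solutions are not isolated, no method that evaluates the operator and its derivative can guarantee any order above one, and we determine the rates that take its place. Suppose that the unknown lies in $\mathbb R^d$, the solution set satisfies a $k$-dimensional covering bound, and a small ball containing the center is given. Then a restarted Newton method has error at most $\exp(-(\lambda_0/k-o(1))\,n\log\log n)$ after $n$ evaluations, for infinitely many $n$. Random restarts almost surely improve $\log\log n$ to $\log n$. For every integer $k\ge1$ these rates are optimal, including the constant $\lambda_0/k$, among deterministic and randomized methods respectively.

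*Mathematics Subject Classification:* 65H10, 65Y20, 49J53, 49M15.

*Key words and phrases:* Newton's method, generalized equations, Aubin continuity, center-Hölder continuity, nonisolated solutions, lower bounds.

## 1. Introduction

Let $X=\mathbb R^d$ carry the Euclidean norm and let $Y$ be a Banach space. Given a Fréchet differentiable $f\colon X\to Y$ and a closed-graph map $F\colon X\to2^Y$, we seek a point of the solution set $S$ of

$$0\in f(x)+F(x).\tag{1.1}$$

Underdetermined systems of equations, and mixed systems of equations and inequalities, have this form. Their solutions are typically not isolated.

A *Newton sequence* is any sequence with

$$0\in f(z_t)+\nabla f(z_t)(z_{t+1}-z_t)+F(z_{t+1})\qquad(t\ge0).\tag{1.2}$$

Suppose that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$, where $x^*\in S$. Dontchev [5] and Pietrus [12] obtained Newton sequences of order $1+\lambda$ when

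$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^{\lambda}\tag{1.3}$$

near $x^*$. Argyros [1] assumed only that

$$\|\nabla f(x)-\nabla f(x^*)\|\le L_0\|x-x^*\|^{\lambda_0},\qquad0<\lambda_0\le1,\tag{1.4}$$

and pointed out that $\lambda_0$ may be much larger than $\lambda$. His theorem allows a small parameter on the left of (1.1). It gives linear convergence from a ball of radius $\sigma$, with a factor proportional to $L_0\sigma^{\lambda_0}$ when the parameter is zero.

In that case the linear estimate looks wasteful, since choosing the solution of (1.2) nearest to $x^*$ gives order $1+\lambda_0$. But this choice uses the unknown $x^*$. The computable choice is the solution nearest to $z_t$, and it generally leads to a different point of $S$. That costs nothing under (1.3), whereas (1.4) gives no modulus of continuity at the other point. We therefore ask: *how fast can (1.1) actually be solved under (1.4)?*

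Suppose that a small ball of radius $\sigma$ containing $x^*$ is given, and that $S$ satisfies the covering condition $(\mathrm D_k)$ of Section 2 for an integer $k\ge1$. Let $e_n$ be the distance to $S$ of the best of the first $n$ evaluation points. We prove the following.

1. For each fixed $n$, every deterministic method has worst-case error at least $\sigma(cL_0\sigma^{\lambda_0})^n$, where $c=c(k)>0$. So the linear factor in [1] is, up to a constant, the best that such a method can guarantee.
2. The largest value of $\limsup\log(1/e_n)/(n\log\log n)$ that a deterministic method can guarantee is $\lambda_0/k$.
3. The largest value of $\limsup\log(1/e_n)/(n\log n)$ that a randomized method can guarantee almost surely is $\lambda_0/k$.
4. If (1.3) also holds, with $\lambda<\lambda_0$, the best order that a deterministic method can guarantee is $1+\lambda$.

The subsequence in item 2 is unavoidable: no deterministic method guarantees any prescribed superlinear rate for all large $n$.

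Shortest Newton steps go back to Ben-Israel [2] and Robinson [14]. The fast rates at nonisolated solutions in [8,13,14] assume regularity of the derivative on a whole neighborhood. Lower bounds are known for simple zeros [4], for contractions [6], and for Gauss–Newton-type methods in growing dimension [16]. These works do not treat a condition that holds at one unknown solution among many.

Smoothness at a single unknown point has been exploited in global optimization [10]. Our restart rules adapt ideas from Las Vegas algorithms [9] and improving bandits [3]. The lower bounds use resisting oracles [11], Yao's averaging principle [15], and the observation, as in [3], that only a few candidates can be explored deeply.

## 2. Preliminaries

We write $U(x,r)$ for the closed ball, and $C$ for constants independent of the running indices. A map $\Gamma\colon Y\to2^X$ with $x^*\in\Gamma(0)$ is *Aubin continuous* at $(0,x^*)$ if $\operatorname{dist}(z,\Gamma(y''))\le C\|y'-y''\|$ for all $y',y''$ near $0$ and all $z\in\Gamma(y')$ near $x^*$. Put

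$$P_x=[f(x)+\nabla f(x)(\cdot-x)+F(\cdot)]^{-1}.$$

**Lemma 2.1** (Dontchev [5]; see also [1, Lemma 2.1]). *Let $x^*\in S$, let $\nabla f$ be continuous at $x^*$, and let $(f+F)^{-1}$ be Aubin continuous at $(0,x^*)$. There are $r,b,M>0$ such that*

$$\operatorname{dist}(z,P_x(y''))\le M\|y'-y''\|\tag{2.1}$$

*whenever $x\in U(x^*,r)$, $y',y''\in U(0,b)$ and $z\in P_x(y')\cap U(x^*,r)$.*

We use two conditions.

**(A)** The hypotheses of Lemma 2.1 hold, (1.4) holds on $U(x^*,r)$, and $x^*$ lies in a given ball $B=U(\bar x,\sigma)$ with

$$10\sigma\le r,\qquad4ML_0(10\sigma)^{\lambda_0}\le1,\qquad4L_0(10\sigma)^{1+\lambda_0}\le b.\tag{2.2}$$

**$(\mathrm D_k)$** For all $x$ and $0<\rho\le R$, the set $S\cap U(x^*,10\sigma)\cap U(x,R)$ can be covered by $C(R/\rho)^k$ balls of radius $\rho$.

Condition $(\mathrm D_d)$ always holds. If $F=\{0\}$ and $Y=\mathbb R^m$, then (A) implies $(\mathrm D_{d-m})$, because $S\cap U(x^*,10\sigma)$ is a Lipschitz graph over part of $\ker\nabla f(x^*)$.

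A *deterministic method* is given $F,B,L_0,\lambda_0,k$. It produces points $x_1,x_2,\dots\in X$, where $x_n$ is any function of the values $f(x_i),\nabla f(x_i)$ with $i<n$. In a *randomized method*, $x_n$ is a measurable function of these values and a random seed. We set

$$e_n=\min_{i\le n}\operatorname{dist}(x_i,S),\qquad\log(1/0)=\infty.$$

The *run* from $z_0$ is the Newton sequence in which $z_{t+1}$ is a point of $P_{z_t}(0)$ nearest to $z_t$, with ties broken lexicographically. Its steps have lengths $\Delta_t=\|z_{t+1}-z_t\|$.

**Lemma 2.2.** *Assume (A). Let $0<\rho\le2\sigma$ and $z_0\in U(x^*,\rho)$, and put*

$$\alpha=2ML_0(5\rho)^{\lambda_0}\le\tfrac12\Big(\frac{\rho}{2\sigma}\Big)^{\lambda_0}.$$

*The run from $z_0$ exists, stays in $U(x^*,5\rho)$, and converges to some $z_\infty\in S$. Moreover,*

$$\Delta_t\le2\rho\alpha^t,\qquad\|z_t-z_\infty\|\le2\Delta_t.$$

*Proof.* Let $E(x,z)=f(z)-f(x)-\nabla f(x)(z-x)$. For $x,z\in U(x^*,5\rho)$, the mean value inequality and (2.2) give

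$$M\|E(x,z)\|\le\alpha\|z-x\|,\qquad\|E(x,z)\|\le b.$$

Since $x^*\in P_{z_0}(-E(z_0,x^*))$, inequality (2.1) gives

$$\operatorname{dist}(x^*,P_{z_0}(0))\le M\|E(z_0,x^*)\|\le\alpha\rho.\tag{2.3}$$

The set $P_{z_0}(0)$ is closed, so $z_1$ exists and $\Delta_0\le2\rho$.

Suppose that $z_0,\dots,z_{t+1}$ exist and each step is at most $\alpha$ times the preceding one. These points then lie in $U(x^*,5\rho)$. By (1.2),

$$E(z_t,z_{t+1})\in f(z_{t+1})+F(z_{t+1}),\tag{2.4}$$

that is, $z_{t+1}\in P_{z_{t+1}}(E(z_t,z_{t+1}))$. Hence $z_{t+2}$ exists and

$$\Delta_{t+1}\le M\|E(z_t,z_{t+1})\|\le\alpha\Delta_t.\tag{2.5}$$

The estimates follow. The limit belongs to $S$ by (2.4) and the closedness of the graph of $F$. □

Estimate (2.3), with $\rho=\|z_0-x^*\|$, yields the Newton sequence of order $1+\lambda_0$ mentioned in Section 1. If $x^*$ is isolated, nearby runs have $z_\infty=x^*$ and attain this order too. Under (1.3), estimate (2.5) gives $\Delta_{t+1}\le ML\Delta_t^{1+\lambda}$ whether or not $x^*$ is isolated.

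The next fact is due to Kesten [7]. We include a short proof.

**Lemma 2.3.** *Let $\tau_1,\tau_2,\dots$ be independent and identically distributed in $[1,\infty)$, with infinite mean, and let $\Sigma_n=\tau_1+\dots+\tau_n$. Then $\limsup\tau_n/\Sigma_{n-1}=\infty$ almost surely.*

*Proof.* Put $p(x)=\mathbb P(\tau_1>x)$ and $\mu(x)=\int_0^xp=\mathbb E\min\{\tau_1,x\}$. Fix $R\in\mathbb N$. For $n\ge2$ the variables

$$\mathbf 1_{\{\tau_n>R\Sigma_{n-1}\}}\qquad\text{and}\qquad V_n=\min\{\tau_n,R\Sigma_{n-1}\}\frac{p(R\Sigma_{n-1})}{\mu(R\Sigma_{n-1})}$$

lie in $[0,1]$ and have the same conditional expectation given $\tau_1,\dots,\tau_{n-1}$. By Lévy's extension of the Borel–Cantelli lemma, their sums are almost surely both finite or both infinite.

Suppose the first sum is finite. Since $p/\mu$ is nonincreasing, for large $n$ we have

$$V_n\ge\int_{\Sigma_{n-1}}^{\Sigma_n}\frac{p(Rx)}{\mu(Rx)}\,dx=\frac1R\log\frac{\mu(R\Sigma_n)}{\mu(R\Sigma_{n-1})}.$$

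As $\mu(x)\to\infty$, the second sum is infinite. So the first sum is almost surely infinite, for every $R$. □

## 3. Convergence analysis of method (1.2) with restarts

**Theorem 3.1.** *Assume (A).*

*(a) The run from $\bar x$ satisfies $e_n\le4\sigma\big(2ML_0(5\sigma)^{\lambda_0}\big)^{n-1}$.*

*Assume also $(\mathrm D_k)$, with $k>0$.*

*(b) The deterministic method described below satisfies*

$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{n\log\log n}\ge\frac{\lambda_0}k.$$

*(c) The randomized method described below satisfies, almost surely,*

$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{n\log n}\ge\frac{\lambda_0}k.$$

*Proof.* Part (a) is Lemma 2.2 with $\rho=\sigma$.

For $z_0\in B$ and $0<\rho\le\sigma$, say that the run from $z_0$ *passes test $t$ at radius $\rho$* if

$$\Delta_t\le2\rho(\rho/\sigma)^{\lambda_0t}.$$

Tests $0,\dots,t$ require the evaluations at $z_0,\dots,z_t$. By a *$\rho$-net* of a set we mean a maximal subset whose points have mutual distances greater than $\rho$. We need three facts.

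(i) If $\|z_0-x^*\|\le\rho$, all tests are passed.

(ii) If test $t$ is passed, then $\operatorname{dist}(z_t,S)\le4\sigma(\rho/\sigma)^{\lambda_0t}$.

(iii) For $R\ge\rho$, a $\rho$-net of $B\cap U(x,R)$ has at most $C(R/\rho)^d$ points, of which at most $C(R/\rho)^k$ pass test $0$.

Facts (i) and (ii) follow from Lemma 2.2, applied with radii $\rho$ and $2\sigma$ respectively. The first count in (iii) follows by comparing volumes. For the second, a point passing test $0$ lies within $4\rho$ of $S\cap U(x^*,10\sigma)\cap U(x,5R)$. By $(\mathrm D_k)$, all such points lie in $C(R/\rho)^k$ balls of radius $5\rho$. Each of these balls contains at most $11^d$ points of the net.

(b) The method works in stages $j=1,2,\dots$. In stage $j$, take a $\rho$-net of $B$ with $\rho=\sigma2^{-j}$, and start a run from each of its points in turn. Abandon a run when it fails a test. End the stage when a run passes test $t=j(m+1)$, where $m$ is the total number of evaluations made before that run. By (i), every stage ends in this way.

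Let $n_j$ be the total number of evaluations at the end of stage $j$. A run that fails test $0$ adds one to the count $m+1$. Any other run multiplies this count by at most $j+2$. By (iii),

$$n_j+1\le(n_{j-1}+1+C2^{jd})(j+2)^{C2^{jk}},$$

and therefore $\log\log n_j\le(k\log2+o(1))j$. The last run of the stage has $t=jn_j/(j+1)$, so (ii) gives

$$\log(4\sigma/e_{n_j})\ge(\lambda_0\log2-o(1))\,jn_j.$$

These two estimates prove (b).

(c) Put $\rho_i=\sigma2^{-i^2}$ and $t_i=\lceil2^{ki^2+i^{3/2}}\rceil$. A *trial* starts with $z^{(0)}=\bar x$ and proceeds in phases $i=1,2,\dots$. Phase $i$ uses the tests at radius $\rho_i$:

1. Apply test $0$ to every point of a $\rho_i$-net of $B\cap U(z^{(i-1)},\rho_{i-1})$.
2. Choose $z^{(i)}$ uniformly among the points that pass. If there are none, end the trial.
3. Apply tests $1,\dots,t_i$ to the run from $z^{(i)}$. End the trial at the first failure. If none fails, go to phase $i+1$.

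The method repeats independent trials. Let $\tau$ be the number of evaluations in one trial.

If $\|z^{(i-1)}-x^*\|\le\rho_{i-1}$, some point of the next net is within $\rho_i$ of $x^*$. By (i) and (iii), this point passes all tests and is chosen with probability at least $C^{-1}2^{-k(2i-1)}$. Hence

$$\mathbb P(\tau\ge t_i)\ge C^{-i}2^{-ki^2}.$$

Thus $t_i\,\mathbb P(\tau\ge t_i)\to\infty$, and $\mathbb E\tau=\infty$.

It suffices to find, almost surely, a sequence of times $n\to\infty$ at which a run has just passed a test $t=(1-o(1))n$. Indeed, if this happens in phase $i$, then $t\le t_i$, so $\log n\le(k\log2+o(1))i^2$. At the same time, (ii) gives $\log(4\sigma/e_n)\ge\lambda_0ti^2\log2$.

If $\mathbb P(\tau=\infty)>0$, then almost surely some trial never ends, and the ends of its phases are such times.

Otherwise, Lemma 2.3 gives a sequence of trials, each preceded by only $m=o(\tau)$ evaluations. Suppose that such a trial ends in phase $i$, and let $t$ be the last test passed by its run in that phase, with $t=0$ if there is no run. Along this sequence $i\to\infty$. The earlier phases and the net of phase $i$ together cost $(1+o(1))t_{i-1}$ evaluations, so

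$$\tau=(1+o(1))t_{i-1}+t.$$

Pass to a subsequence on which $t/t_{i-1}$ either tends to infinity or is bounded. In the first case, use the time of test $t$. In the second, $m=o(t_{i-1})$, and we use the end of phase $i-1$. □

## 4. Lower bounds for arbitrary methods

Fix an integer $k\ge1$, and take $d=k+1$, $Y=\mathbb R$, $F=\{0\}$ and $B=U(0,\sigma)$. Assume that $L_0\sigma^{\lambda_0}\le1/80$, and put $\nu=(0,\dots,0,1)$. Let $\mathcal C$ be the class of $C^1$ functions $f\colon\mathbb R^{k+1}\to\mathbb R$ having a zero $x^*\in B$ such that

$$\|\nabla f(x)-\nu\|\le\min\{1/2,\;L_0\|x-x^*\|^{\lambda_0}\}\qquad\text{for all }x.$$

Every $f\in\mathcal C$ satisfies (A) with $M=2$ and arbitrarily large $r,b$. Its zero set is a Lipschitz graph over $\mathbb R^k$, so $(\mathrm D_k)$ holds. Thus Theorem 3.1 applies throughout $\mathcal C$.

**Theorem 4.1.** *For every deterministic method the following hold.*

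*(a) For each $N\ge1$, some $f\in\mathcal C$ has $e_N\ge\sigma(cL_0\sigma^{\lambda_0})^N$, where $c>0$ depends only on $k$.*

*(b) For each sequence $\omega_n\to\infty$, some $f\in\mathcal C$ has $e_n\ge\exp(-\omega_nn)$ for infinitely many $n$.*

*(c) Some $f\in\mathcal C$ has*

$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{n\log\log n}\le\frac{\lambda_0}k.$$

**Theorem 4.2.** *For every randomized method there is $f\in\mathcal C$ such that, almost surely,*

$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{n\log n}\le\frac{\lambda_0}k.$$

Replacing $f(x)$ by $f(hx)/h$ preserves $L_0\sigma^{\lambda_0}$ and $e_n/\sigma$. We therefore assume from now on that $\sigma=\sqrt k$. Then $L_0\le1/80$ and $[0,1]^k\times\{0\}\subset B$.

Write $x=(u,v)\in\mathbb R^k\times\mathbb R$ and $x_n=(u_n,v_n)$. Distances in $\mathbb R^k$ refer to the maximum norm $|\cdot|$. Fix two smooth functions:

- $\theta\colon\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$, with $|\theta'|\le3$;
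- $\chi\colon\mathbb R^k\to[0,1]$, compactly supported in $(-1,1)^k$, with $\sum_{z\in\mathbb Z^k}\chi(u-z)=1$.

In particular $\chi(0)=1$. Put $K=2^k\sup\|\nabla\chi\|\ge1$ and $\kappa=L_0/5$.

We hide the zero set inside nested layers. Suppose that numbers $\rho_\ell\in(0,1]$ and $w_\ell,\delta_\ell>0$, for $\ell\ge1$, satisfy

$$\rho_\ell\to0,\qquad a_\ell:=\kappa\rho_\ell^{\lambda_0}w_\ell,\qquad w_{\ell+1}\le\frac{a_\ell}2,\qquad K\sum_\ell\frac{w_\ell}{\delta_\ell}\le1.\tag{4.1}$$

Let $\psi_\ell$ be smooth functions on $\mathbb R^k$ with

$$|\psi_\ell|\le a_\ell,\qquad\|\nabla\psi_\ell\|\le Ka_\ell/\delta_\ell.\tag{4.2}$$

Set $\phi_0=0$, $\phi_\ell=\psi_1+\dots+\psi_\ell$, and

$$W_\ell=\{(u,v):|v-\phi_{\ell-1}(u)|\le w_\ell\},$$

$$f_p(u,v)=v-\sum_{\ell\le p}\psi_\ell(u)\,\theta\Big(\frac{v-\phi_{\ell-1}(u)}{w_\ell}\Big).$$

**Lemma 4.3.** *The sets $W_\ell$ decrease, and $f=\lim f_p$ is $C^1$. Moreover:*

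*(i) If $x=(u,v)\notin W_{p+1}$, then $f=f_p$ near $x$ and $\operatorname{dist}(x,S)\ge|v-\phi_p(u)|/4$.*

*(ii) If there is $u^*\in[0,1]^k$ such that each $\psi_\ell$ vanishes on $\{|u-u^*|<\rho_\ell\}$, then $f\in\mathcal C$.*

*Proof.* Let $\theta_\ell$ be the factor multiplying $\psi_\ell$. Since $w_{\ell+1}+a_\ell<w_\ell/2$, we have $W_{\ell+1}\subset W_\ell$. Also, $\theta_\ell$ equals $1$ near $W_{\ell+1}$ and $0$ off $W_\ell$. Termwise differentiation gives

$$\nabla f-\nu=-\sum_\ell\theta_\ell\nabla\psi_\ell-\sum_\ell\psi_\ell\nabla\theta_\ell.\tag{4.3}$$

The $\ell$th term of the first series has norm at most $\kappa\rho_\ell^{\lambda_0}Kw_\ell/\delta_\ell$. The same bound shows that $\|\nabla\phi_\ell\|\le\kappa$. In the second series at most one term is nonzero at each point, and the $\ell$th has norm at most $3(1+\kappa)a_\ell/w_\ell\le4\kappa\rho_\ell^{\lambda_0}$. Both series therefore converge uniformly, so $f\in C^1$ and $\|\nabla f-\nu\|\le5\kappa=L_0$.

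Let $\phi=\lim\phi_\ell$. Since $|\phi-\phi_{\ell-1}|\le2a_\ell\le w_\ell/2$, every $\theta_\ell$ equals $1$ on the graph of $\phi$, and $f$ vanishes there. As $f$ is strictly increasing in $v$, this graph is $S$. The function $\phi$ is $1$-Lipschitz in the Euclidean norm, so for $x\notin W_{p+1}$,

$$\operatorname{dist}(x,S)\ge\tfrac12|v-\phi(u)|\ge\tfrac14|v-\phi_p(u)|.$$

All terms with $\ell>p$ vanish off the closed set $W_{p+1}$. This proves (i).

In case (ii), $x^*=(u^*,0)$ is a zero, and only indices with $\rho_\ell\le|u-u^*|$ contribute to (4.3) at $x$. Hence $\|\nabla f(x)-\nu\|\le5\kappa|u-u^*|^{\lambda_0}\le L_0\|x-x^*\|^{\lambda_0}$. □

*Proof of Theorem 4.1.* Let $N_j$ be positive integers, and let $\gamma_j>0$ be nonincreasing with $\sum_j(12\gamma_j)^k<1$. Divide the evaluations into consecutive groups of sizes $N_1,N_2,\dots$. We construct $f\in\mathcal C$ such that, for $n$ in group $j$,

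$$\log\frac1{e_n}\le n\log\frac1{L_0\gamma_j^{\lambda_0}}+C\sum_{i\le j}N_i+j\log\frac1{\gamma_j},\tag{4.4}$$

where $C$ depends only on $k$.

*The parameters.* Index the layers by the pairs $(j,t)$ with $1\le t\le N_j$, in lexicographic order. Put

$$\rho_{j,t}=\gamma_j\Big(\frac t{N_j}\Big)^{1/k},\qquad\delta_{j,t}=\delta^{(j)}=\frac{\gamma_j}{2N_j^2},\qquad w_{j,1}=\frac{\delta^{(j)}a'_j}{4K},\qquad w_{j,t+1}=\frac{a_{j,t}}2,$$

where $a'_1=1$ and $a'_{j+1}=a_{j,N_j}$. Group $j$ contributes at most $a'_j/2\le2^{-j}$ to $K\sum w_\ell/\delta_\ell$, so (4.1) holds. Note that $2N_j\delta^{(j)}\le\rho_{j,t}$.

*The answers.* Start with all $\psi_\ell=0$. When the method asks for $x_n$ in group $j$, put

$$t(n)=1+\max\{t(i):i<n\text{ in group }j,\ |u_i-u_n|\le2\delta^{(j)}\},$$

with $\max\emptyset=0$. For $\ell=(j,t(n))$, add to $\psi_\ell$ the bump

$$\pm a_\ell\,\chi\big((u-u_n)/\delta^{(j)}\big).$$

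Bumps in the same layer have disjoint supports, so (4.2) holds. Choose the sign so that $|v_n-\phi_\ell(u_n)|\ge a_\ell$, and answer with $f_\ell(x_n)$ and $\nabla f_\ell(x_n)$.

Any later bump whose support contains $u_n$ belongs to a layer after $\ell$. Thus $\psi_1,\dots,\psi_\ell$ never change again near $u_n$. By Lemma 4.3(i), the final function $f$ agrees with all the answers, and

$$\operatorname{dist}(x_n,S)\ge a_{j,t(n)}/4.\tag{4.5}$$

*The center.* For $n$ in group $j$, let $Q_n=\{u:|u-u_n|\le2\rho_{j,t(n)}\}$. Following the definition of $t(n)$ backwards shows that $Q_n$ contains $u_i$ for at least $t(n)$ indices $i$ of that group.

By Vitali's lemma, the cubes of the group have a disjoint subfamily whose triples cover them all. Over this subfamily $\sum t(n)\le N_j$. The union of the cubes of the group therefore has measure at most

$$\sum(12\rho_{j,t(n)})^k=(12\gamma_j)^k\sum\frac{t(n)}{N_j}\le(12\gamma_j)^k.$$

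Summing over $j$, we find $u^*\in[0,1]^k$ outside every $Q_n$. Lemma 4.3(ii) now gives $f\in\mathcal C$.

*The estimate.* If $n$ is the $s$th index of group $j$, then $t(n)\le s$. Since

$$\prod_{t\le s}(t/N_j)^{\lambda_0/k}\ge N_j!/N_j^{N_j}\ge\exp(-N_j),$$

we obtain

$$a_{j,t(n)}\ge a_{j,s}\ge a'_j\,\frac{\delta^{(j)}}{2K}\Big(\frac{L_0\gamma_j^{\lambda_0}}{10}\Big)^s\exp(-N_j).$$

Apply the last inequality to each earlier group, with $s$ equal to its size, and use (4.5). This proves (4.4), because the right side of (4.4) is nondecreasing in $n$.

For (a), take $N_1=N$ and $\gamma_j=2^{-j}/13$, and undo the scaling.

For (b), keep these $\gamma_j$, and choose the $N_j$ so that $n_j=N_1+\dots+N_j$ satisfies $\omega_{n_j}\ge j^2$. At $n=n_j$, the right side of (4.4) is $O(jn_j)$.

For (c), take $N_j=2^j$ and $\gamma_j=c'(j\log^2(j+1))^{-1/k}$, with $c'>0$ small enough. The right side of (4.4) is then $(\lambda_0/k+o(1))\,n\log\log n$. □

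*Proof of Theorem 4.2.* We construct a random $f\in\mathcal C$ for which the bound holds almost surely for each fixed value of the method's seed. Fubini's theorem then gives the result.

The difficulty is that the layers must vanish near $u^*$, which could reveal its position. We make each layer depend on only some of the binary digits of $u^*$, and make those digits costly to test.

*Step 1: the random function.* Put $T_0=0$ and, for $j\ge1$,

$$T_j=2^{j^2},\qquad m_j=\lceil T_{j-1}/j^5\rceil.$$

*Block $j$* consists of the layers $T_{j-1}<\ell\le T_j$. Call its first $m_j$ layers *outer* and the others *inner*.

Let $J_j=\{j^4+1,\dots,j^4+2j^2\}$. These sets are disjoint, and their union has density zero. List the remaining positive integers in increasing order and cut the list into consecutive sets $I_1,I_2,\dots$ with

$$\#I_j=\lceil(2j+7\log_2j)/k\rceil.$$

Then $\max I_j=(1+o(1))j^2/k$.

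For $\ell$ in block $j$, let $I(\ell)=J_j$ if $\ell$ is outer, and $I(\ell)=I_j$ otherwise. Put

$$\rho_\ell=2^{-\max I(\ell)},\qquad\delta_\ell=\frac{2^{-\max(I_j\cup J_j)}}{2T_j},\qquad w_{\ell+1}=8^{-j}a_\ell.$$

Since $w_\ell\le2^{1-\ell}w_1$ and $\log(1/\delta_\ell)=O(j^4)$, condition (4.1) holds for small $w_1$.

Consider the terms $\log_2(w_\ell/w_{\ell+1})$ in blocks $1,\dots,j$. Those of the outer layers sum to $O(j^4m_j)=o(T_{j-1})$. Each of the others is at most $(\lambda_0/k+o(1))j^2$. Since $\log_2\ell\ge(j-1)^2$ in block $j$, it follows that

$$\log(1/w_\ell)\le(\lambda_0/k+o(1))\,\ell\log\ell.\tag{4.6}$$

Choose $u^*$ uniformly in $[0,1)^k$. Define the $i$th binary digit of a real number $s$ as $\lfloor2^is\rfloor\bmod2$. For a finite set $I$, let $Z(I)$ consist of the $u\in\mathbb R^k$ whose digits at the positions $I$ agree with those of $u^*$ in every coordinate. This is a union of dyadic cubes of side $2^{-\max I}$, and each such cube belongs to it with probability $2^{-k\#I}$. So for every fixed $u$,

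$$\mathbb P\big(\operatorname{dist}(u,Z(I))\le5\cdot2^{-\max I}\big)\le12^k2^{-k\#I}.\tag{4.7}$$

Let the $\xi_{\ell,z}$ be uniform on $[-1,1]$, independent of each other and of $u^*$. Put

$$\tilde\psi_\ell(u)=a_\ell\sum_{z\in\mathbb Z^k}\xi_{\ell,z}\,\chi(u/\delta_\ell-z).$$

Obtain $\psi_\ell$ by deleting the terms with $\operatorname{dist}(\delta_\ell z,Z(I(\ell)))\le2\rho_\ell$. Both functions satisfy (4.2), and they agree near any point at distance greater than $3\rho_\ell$ from $Z(I(\ell))$. Since $u^*\in Z(I(\ell))$, Lemma 4.3(ii) shows that the function $f$ built from the $\psi_\ell$ belongs to $\mathcal C$.

*Step 2: an auxiliary computation.* Fix the seed and a large $j$. Let $\delta$ be the common value of $\delta_\ell$ in block $j$, and let $\rho=2^{-\max I_j}$.

Form the function $g$ like $f_{T_j}$, but with $\tilde\psi_\ell$ in place of $\psi_\ell$ in block $j$. Denote its layers by $\tilde W_\ell$. Let $\tilde x_n=(\tilde u_n,\tilde v_n)$, for $n\le T_j$, be the points that the method produces for $g$. Let $q_n$ be the number of $\ell$ in block $j$ with $\tilde x_n\in\tilde W_\ell$. All these objects are independent of the digits of $u^*$ at the positions $I_j\cup J_j$.

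With $\max\emptyset=0$, put

$$h_n=\max\{q_i:i<n,\ |\tilde u_i-\tilde u_n|\le2\delta\},\qquad\beta_n=(q_n-h_n-1)^+.$$

To estimate $\beta_n$, condition on the functions $\psi_\ell$ of the earlier blocks and reveal the variables of block $j$ as they are needed. At step $n$, go through the layers of the block in order. As long as $\tilde x_n\in\tilde W_\ell$, reveal the $\xi_{\ell,z}$ with $|\tilde u_n/\delta-z|<1$. The revealed variables determine whether $\tilde x_n$ lies in the next layer, and finally determine $g(\tilde x_n)$ and $\nabla g(\tilde x_n)$. Hence the unrevealed variables remain independent and uniform.

For $\ell>T_{j-1}+h_n$, the variables revealed in layer $\ell$ at step $n$ are all new. One of them has coefficient at least $2^{-k}a_\ell$ in $\tilde\psi_\ell(\tilde u_n)$. The conditional probability that $\tilde x_n$ also lies in $\tilde W_{\ell+1}$ is therefore at most $2^kw_{\ell+1}/a_\ell=2^k8^{-j}$. Consequently,

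$$\mathbb P(\beta_n\ge i)\le(2^k8^{-j})^i,\qquad\mathbb E\beta_n\le2^{k+1}8^{-j}.$$

Since $T_j/m_j\le2^{2j-1}j^5$, Markov's inequality shows that the event

$$\sum_{n\le T_j}\beta_n\le m_j/2\tag{4.8}$$

fails with probability $O(j^52^{-j})$.

*Step 3: the deleted terms are not seen.* Assume (4.8) and let $q_n\ge1$. We have $q_n\le h_n+1+\beta_n$. If $h_n>0$, pass to an earlier index attaining $h_n$, and repeat. The indices visited form a set $\Gamma_n\subset\{1,\dots,n\}$ with

$$q_n\le\#\Gamma_n+m_j/2.\tag{4.9}$$

Every $i\in\Gamma_n$ satisfies $q_i\ge1$ and $|\tilde u_i-\tilde u_n|\le2\delta T_j\le\rho$.

Among the points $\tilde u_n$ with $q_n>m_j$, choose greedily a maximal family with mutual distances greater than $2\rho$. The corresponding sets $\Gamma_n$ are disjoint, and each has more than $m_j/2$ elements. So the family has at most $2T_j/m_j$ members.

Let $G_j$ be the event that (4.8) holds and that, for all $n\le T_j$,

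$$\operatorname{dist}(\tilde u_n,Z(J_j))>3\cdot2^{-\max J_j},\tag{4.10}$$

$$\operatorname{dist}(\tilde u_n,Z(I_j))>3\rho\quad\text{whenever }q_n>m_j.\tag{4.11}$$

By (4.7) and the independence noted in Step 2, condition (4.10) fails with probability at most $12^kT_j2^{-2kj^2}\le12^k2^{-j^2}$. If (4.8) holds and (4.11) fails, some member of the maximal family lies within $5\rho$ of $Z(I_j)$. This has probability at most

$$12^k\,\frac{2T_j}{m_j}\,2^{-k\#I_j}\le12^kj^{-2}.$$

By the Borel–Cantelli lemma, almost surely $G_j$ holds for all large $j$.

*Step 4: the actual computation.* Let $x_n$ be the points produced for $f$, and let $p_n\le\infty$ be the number of layers $W_\ell$ containing $x_n$.

Assume $G_j$, and suppose that $x_n=\tilde x_n$. By (4.10) and (4.11), we have $\psi_\ell=\tilde\psi_\ell$ near $u_n$ for $T_{j-1}<\ell\le T_{j-1}+q_n$. Membership in a layer depends only on the functions of the earlier layers, so

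$$(\min\{p_n,T_j\}-T_{j-1})^+=q_n.\tag{4.12}$$

If also $p_n<T_j$, then $f=g$ near $x_n$. By induction, $x_n=\tilde x_n$ and (4.12) hold for every $n\le T_j$ such that $p_i<T_j$ for all $i<n$.

Put

$$R_j=\max_{n\ge1}\,(\min\{p_n,T_j\}-n)^+\le T_j.$$

We claim that $R_j\le R_{j-1}+m_j$ on $G_j$, for large $j$. Suppose that $R_j>0$ and that the maximum is attained at $n$. Then $n<T_j$ and $p_i<T_j$ for all $i<n$, so (4.12) applies up to $n$.

If $q_n=0$, then $R_j\le R_{j-1}$. Otherwise let $n'=\min\Gamma_n$. Then $p_{n'}>T_{j-1}$, so $T_{j-1}-n'\le R_{j-1}$. By (4.9),

$$R_j=T_{j-1}+q_n-n\le T_{j-1}-n'+1+m_j/2\le R_{j-1}+m_j.$$

This proves the claim. Hence $R_j=o(T_{j-1})$ almost surely.

Given $n$, choose $j$ with $T_{j-1}<2n\le T_j$. For all $i\le n$ we have

$$\min\{p_i,2n\}\le n+R_j=n+o(n).$$

So for large $n$, none of $x_1,\dots,x_n$ lies in $W_{n+R_j+1}$. Lemma 4.3(i) gives $e_n\ge w_{n+R_j+1}/4$, and (4.6) completes the proof. □

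Finally, a larger center exponent does not improve the order $1+\lambda$ that runs already have under (1.3).

**Proposition 4.4.** *Let $0<\lambda<\lambda_0$. For every deterministic method there is $f\in\mathcal C$ that satisfies (1.3) on $\mathbb R^{k+1}$ for some $L$, and for which $\log(1/e_n)\le C(1+\lambda)^n$ for all $n$.*

*Proof.* Fix a smooth $\zeta\colon\mathbb R^{k+1}\to[0,1]$, supported in the unit ball, with $\zeta(0)=1$. For small $w_1>0$, now put $a_n=w_n^{1+\lambda}$ and $w_{n+1}=a_n/8$.

Start with $g_0(u,v)=v$. If $|g_{n-1}(x_n)|\ge a_n$, let $g_n=g_{n-1}$. Otherwise let

$$g_n(x)=g_{n-1}(x)\pm a_n\zeta\big((x-x_n)/w_n\big),$$

with the sign chosen so that $|g_n(x_n)|\ge a_n$. Answer with $g_n(x_n)$ and $\nabla g_n(x_n)$.

The $w_n$ decrease doubly exponentially. For small $w_1$ we therefore have $w_n\le8^{-n}$, and the gradient of the $n$th bump has norm at most $L_016^{-n}$. In particular, every $g_n$ is $2$-Lipschitz.

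When a bump is added, each $i<n$ satisfies $|g_{n-1}(x_i)|\ge a_{n-1}\ge2a_n$ by induction. Hence $\|x_i-x_n\|\ge a_{n-1}/4=2w_n$, and the earlier answers are unchanged. The $C^1$ limit $f$ thus agrees with all the answers, and $e_n\ge a_n/2$. This gives the stated error bound.

Condition (1.3) holds because $0<\lambda<1$ and $w_{n+1}\le w_n/8$, so that

$$\|\nabla f(x)-\nabla f(x')\|\le C\sum_n\min\{w_n^\lambda,\ w_n^{\lambda-1}\|x-x'\|\}\le L\|x-x'\|^\lambda.$$

By comparing volumes, choose $u^*\in[0,1]^k$ with $|u^*-u_n|>2\cdot8^{-n}$ for all $n$. Then $x^*=(u^*,0)$ is a zero of $f$, and $\|x-x^*\|\ge8^{-n}$ on the support of the $n$th bump. The gradient of that bump therefore has norm at most $2^{-n}L_0\min\{1,\|x-x^*\|^{\lambda_0}\}$. Summing over $n$ shows that $f\in\mathcal C$. □
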